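# Tree Search without the Tree: Black-box Optimization against the Best Partition and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical tree search maximizes a noisy black-box function with error about $T^{-1/(d+2)}$, where the near-optimality dimension $d$ depends on a partition of the domain fixed in advance. We ask what it costs to match the best partition without knowing it, and we tie the answer to the Kakeya problem in both directions. We propose Halo Search, which receives neither a partition nor smoothness parameters and accepts delayed, noisy, and multi-fidelity feedback. It attains the exponent of the best $k$-d tree in every ambient dimension $D$. It attains the exponent of the best balanced partition into arbitrary convex cells for $D\le3$, and for every $D$ in which the discretized Kakeya conjecture holds. Conversely, competing with convex partitions of depth $H$ multiplies the number of queries by at least $H^{D-1-o(1)}$. Any upper bound polynomial in $H$ would prove the Minkowski form of the sticky Kakeya conjecture in $\mathbb R^D$. An upper bound with exponent $D+o(D)$ would prove the Minkowski form of the full Kakeya conjecture in all dimensions.

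## 1 Introduction

Tuning a classifier, a database, or a simulated physical system means searching for
$$x^*\in\arg\max_{x\in\mathcal X}f(x),\qquad \mathcal X=[0,1]^D,$$
using only evaluations of $f$. These evaluations are often delayed, noisy, and available at several fidelities (DNF). Hierarchical tree search suits this task because it needs regularity only near $x^*$. Its guarantees, however, describe how well $f$ fits a partition that the user has already chosen.

This choice changes the exponent of the error. Suppose that $D=2$ and that the $\epsilon$-optimal set is a slanted rectangle of size $\epsilon\times\sqrt\epsilon$. Covering it takes about $\epsilon^{-1/2}$ squares of side $\epsilon$, but only a constant number of slanted cells. The corresponding error bounds are $T^{-2/5}$ and $T^{-1/2}$. For a multimodal function, the best shape can vary with both location and scale.

**Approaches to an Unknown Geometry.** HOO (Bubeck et al., 2011) is given a partition and its smoothness parameters. SOO (Munos, 2011), POO (Grill et al., 2015), and StroquOOL (Bartlett et al., 2019) dispense with the parameters. Sen et al. (2019) and Fiegel et al. (2020) add fidelities, and PCTS (Wang, Basu, and Trummer, 2021) handles DNF feedback. All of them keep the partition fixed.

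Wang, Fonseca, and Tian (2020) learn partitions heuristically. Sunkara and Tripathy (2025) adapt the partition to low-dimensional structure in $f$. The closest algorithm to ours is that of Hashimoto et al. (2018), who use disagreement-based classification to discard regions. Their analysis requires a classifier class that models entire level sets. We constrain the shape of just one subset of each level set.

**Table 1.** Single-fidelity error at time $T$ with mean delay $\tau$. Here $d$ refers to the benchmark partition.

| Algorithm | Benchmark | Expected simple regret | Delay |
|---|---|---|---|
| HOO, POO | the given partition | $\tilde O(T^{-1/(d+2)})$ | none |
| PCTS | the given partition | $O(((\log T+\tau)/T)^{1/(d+2)})$ | any $\tau$ |
| Halo Search | every $k$-d tree, any $D$ | $\tilde O(T^{-1/(d+2)})$ | $\tau\lesssim T/\log T$ |
| Halo Search | every convex partition, $D=2$ | $\tilde O(T^{-1/(d+2)})$ | same |
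| Halo Search | every convex partition, $D=3$, or any $D$ under Kakeya | $T^{-1/(d+2)+o(1)}$ | same |

**Unknown Cells and Overlapping Tubes.** When the partition is unknown, any convex set on which $f$ looks large might be the optimal cell. Thin tubes can overlap heavily while their continuations are disjoint, as in the Besicovitch sets used by Fefferman (1971). A small near-optimal set can therefore point towards many different hiding places for $x^*$. The Kakeya problem asks how extreme such overlap can be.

**Our Contributions.**

1. *Algorithmic:* Halo Search competes with all partitions of a given type at once under DNF feedback. Up to logarithms, its overhead is one geometric quantity, the halo constant (Theorem 2).
2. *Upper bounds:* We bound this constant for boxes, and reduce it to the Kakeya problem for convex cells (Theorem 3). This gives the rates in Table 1, with no increase in $d$.
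3. *Lower bounds:* Every algorithm pays a power of the depth that grows with $D$ (Theorem 4). Sufficiently good optimization algorithms would prove Kakeya conjectures (Theorem 5).

## 2 Background and Problem Formulation

Let $D\ge2$, and let $f:\mathcal X\to[0,1]$ be measurable with maximizer $x^*$. Write $f^*=f(x^*)$ and $\mathcal X_\epsilon=\{x:f(x)\ge f^*-\epsilon\}$. Lebesgue measure is $|\cdot|$, and $\|\cdot\|$ is the maximum norm. Constants $c,C>0$ depend only on $D$ unless stated otherwise, and may change from line to line.

**Structure: Balanced Partitions.**

**Definition 1.** A *convex partition* is an infinite binary tree of convex cells with root $\mathcal X$, in which every cell is the disjoint union of two children of equal volume. It is a *$k$-d tree* if all cells are axis-parallel boxes.

Equal volumes prevent a partition from isolating $x^*$ in its first few cuts. Let $K_h$ be the cell of depth $h$ containing $x^*$. We use the local assumption of Grill et al. (2015).

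**Assumption 1 (Local smoothness).** There are $\nu>0$ and $\rho\in(0,1)$ such that $K_h\subseteq\mathcal X_{\nu\rho^h}$ for all $h\ge0$.

Let $\mathcal N_h$ count the cells of depth $h$ that meet $\mathcal X_{2\nu\rho^h}$, and put $N_h=\sum_{i\le h}\mathcal N_i$. The *near-optimality dimension* is at most $d$ if $\mathcal N_h=O(\rho^{-dh})$.

**Assumption 2 (DNF feedback).** A query at point $x$ and fidelity $z$ takes time $\lambda(z)\ge1$ to issue. Its timestamped reply is $f_z(x)$ plus independent centered noise of variance at most $\sigma^2$, where $|f_z-f|\le\zeta(z)$. Delays are i.i.d. with mean $\tau$, and independent of the noise and the algorithm's random bits. For each $j\ge1$, a fidelity $z_j$ with $\zeta(z_j)\le2^{-j-1}$ is available.

The algorithm knows $\sigma$, the fidelities $z_j$, and their costs. It does not know $\tau$, $\nu$, $\rho$, $d$, or the partition.

**Performance Metrics.** The expected simple regret is $\epsilon_T=\mathbb E[f^*-f(\hat x_T)]$, where $\hat x_T$ is the recommendation at time $T$.

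To isolate the cost of the unknown partition, consider exact, immediate feedback and $(\nu,\rho)=(1,1/4)$. If the partition is known, $2N_H$ queries find a $4^{-H}$-optimal point. Indeed, at depth $h$, evaluate one point in each child of each retained cell, and retain the children within $4^{-h}$ of the best value. This keeps $K_h$ and at most $\mathcal N_h$ cells in all.

**Definition 2 (Price of an unknown partition).** Let $\mathcal F(N,H)$ consist of the functions for which some convex partition satisfies Assumption 1 with $(\nu,\rho)=(1,1/4)$ and $N_H\le N$. Let $q(N,H)$ be the fewest exact queries with which one algorithm finds a $4^{-H}$-optimal point, with probability at least $2/3$, for every $f\in\mathcal F(N,H)$. Set
$$\mathsf P_D(H)=\sup_{N\ge1,\ H'\le H}\frac{q(N,H')}{N},\qquad p_D=\limsup_{H\to\infty}\frac{\log\mathsf P_D(H)}{\log H}.$$

A price polynomial in $H$ is polylogarithmic in the inverse accuracy.

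**The Kakeya Problem.** A *Kakeya set* is a compact subset of $\mathbb R^D$ containing a unit segment in every direction. It is *sticky* if the lines carrying these segments can be chosen to form a set of packing dimension $D-1$ (Wang and Zahl, 2022). The Minkowski forms of the Kakeya and sticky Kakeya conjectures assert that these sets have Minkowski dimension $D$. To our knowledge, both are open in high dimensions.

A *unit $w$-tube* is the $w$-neighborhood of a unit segment.

**Definition 3 (Kakeya constant).** $\mathsf K_D(\delta,\alpha)$ is the least $\mathsf K\ge1$ with the following property. If $w\in[\delta,1]$, and $m$ unit $w$-tubes with $w$-separated directions each have at least an $\alpha$ fraction of their volume in a measurable set $E$, then $mw^{D-1}\le\mathsf K|E|$.

The *discretized Kakeya conjecture* states that $\mathsf K_D(\delta,\alpha)=\delta^{-o(1)}$ as $\delta\to0$, for every fixed $\alpha>0$. We use the following known cases.

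**Theorem 1 (Córdoba, 1977; Wang and Zahl, 2025).** For every $\alpha,\gamma>0$,
$$\mathsf K_2(\delta,\alpha)\le C\alpha^{-2}\log(2/\delta),\qquad \mathsf K_3(\delta,\alpha)\le C_{\alpha,\gamma}\,\delta^{-\gamma}.$$

Wang and Zahl state their estimate for tubes in a unit ball. Summing over a boundedly overlapping cover by unit balls gives the form above.

## 3 Halo Search

### 3.1 Algorithmic Framework

The algorithm uses one of two families $\mathcal Q$ of test shapes.

- For $k$-d trees, $\mathcal Q$ consists of open axis-parallel boxes, and $Q^+=Q$.
- For convex partitions, $\mathcal Q$ consists of open ellipsoids, and $Q^+$ is the dilate of $Q$ by the factor $D$ about its center.

In either case, every cell $K$ has a test shape $Q$ with
$$Q\subseteq\operatorname{int}K\subseteq Q^+,\qquad |Q|\ge D^{-D}|K|. \tag{1}$$
For ellipsoids, this is the theorem of John (1948).

**Algorithm 1 (Halo Search).** The inputs are a budget $\Lambda\ge2$ and a confidence level $\beta\in(0,1/2]$. Let $\ell=\log(\Lambda/\beta)$ and $S_0=(0,1)^D$, and let $C_0$ be a sufficiently large constant. For $j=1,2,\dots$:

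1. Set $\Delta_j=2^{-j}$, $r_j=2\lceil C_0\ell(1+\sigma^24^j)\rceil$, and $M_j=\lfloor\Lambda/(2j^2r_j\lambda(z_j))\rfloor$. Stop if $M_j=0$ or $S_{j-1}=\emptyset$.
2. Draw $M_j$ independent uniform points from $S_{j-1}$. Query each one $r_j$ times at fidelity $z_j$.
3. Wait until every point has $r_j/2$ replies. From these first replies, compute a median-of-means estimate $\hat f$ with $\lceil8\log(3\Lambda/\beta)\rceil$ groups.
4. *Reject* a point if its estimate is more than $3\Delta_j$ below the largest estimate of this phase.
5. Put $\eta_j=C_0\ell/M_j$. A shape $Q\in\mathcal Q$ *survives* if $Q\subseteq S_{j-1}$, $|Q|\ge\eta_j|S_{j-1}|$, and $Q$ contains no rejected point.
6. Set $S_j=S_{j-1}\cap\bigcup\{Q^+:Q\text{ survives}\}$.

At any time, recommend the point maximizing $\hat f-\Delta_j$ over all completed phases, or an arbitrary point if there are none.

Each $S_j$ is open. Its volume determines how many samples the next phase needs, and the following quantity controls that volume. It is a variant of the halo function of differentiation theory (de Guzmán, 1975).

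**Definition 4 (Halo constant).** For $v\in(0,1]$, $\mathsf h(v)$ is the least $\mathsf h\ge1$ such that every measurable $E\subseteq\mathcal X$ satisfies
$$\Big|\bigcup\big\{Q^+:\ Q\in\mathcal Q,\ Q\subseteq\mathcal X,\ |Q|\ge v,\ |Q\cap E|\ge|Q|/2\big\}\Big|\le\mathsf h\,|E|.$$

### 3.2 Adapting to the Best Partition under DNF Feedback

**Theorem 2 (Guarantee for every partition).** Suppose Assumption 2 holds. Fix any partition of the chosen type that satisfies Assumption 1, and let $h_j=\min\{h\ge0:\nu\rho^h\le2^{-j}\}$. Suppose that
$$\Lambda\ \ge\ C_{D,\rho}\;\ell^2\;\mathsf h\big(2^{-h_J}/\Lambda\big)\;\max_{1\le j\le J}\ j^2N_{h_j}(1+\sigma^24^j)\lambda(z_j). \tag{2}$$
Then, with probability at least $1-\beta$, every recommendation from time $\Lambda+4\tau J$ onward is $3\cdot2^{-J}$-optimal.

The product $N_{h_j}(1+\sigma^24^j)\lambda(z_j)$ is the order of the cost of evaluating the near-optimal cells to accuracy $2^{-j}$ when the partition is known. It remains to bound $\mathsf h$.

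**Theorem 3 (Halo constants).** For boxes, $\mathsf h(v)\le C$. For ellipsoids, there is $\alpha_D>0$ such that
$$\mathsf h(v)\le\big(C\log(2/v)\,\mathsf K_D(v/C,\alpha_D)\big)^D.$$

**Corollary 1 (Rates).** Suppose Assumption 2 holds with $\lambda(z_j)=O(2^{\omega j})$ for some $\omega\ge0$, and $\tau\le T/(8\log_2T)$. Run Halo Search with $\Lambda=T/2$ and $\beta=1/T$. If some partition of the chosen type satisfies Assumption 1 with near-optimality dimension at most $d$, then
$$\epsilon_T\le T^{-1/(d+2+\omega)+o(1)}$$
in each of the following cases:

- (a) $k$-d trees, for every $D$;
- (b) convex partitions, for $D=2$;
- (c) convex partitions, for $D=3$ and for every $D$ in which the discretized Kakeya conjecture holds.

In cases (a) and (b), the factor $T^{o(1)}$ is polylogarithmic.

**Corollary 2 (Upper bounds on the price).** We have $\mathsf P_D(H)\le CH^4\,\mathsf h(4^{-H-1})$ for $H\ge1$. In particular, $\mathsf P_2(H)=O(H^8)$ and $\mathsf P_3(H)=2^{o(H)}$. If Definition 2 is restricted to $k$-d trees, the price is $O(H^4)$ in every fixed dimension.

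**Consequences of Theorem 2.**

1. *No loss in the exponent.* With one fidelity, $\omega=0$ and the exponent is the one HOO and POO obtain when handed the partition. This holds for every $d\ge0$.
2. *Additive delay.* The algorithm waits once per phase. Mean delays of order $T/\log T$ therefore leave the rate unchanged, compared with $\log T$ in the bound for PCTS. Delay-tolerant methods for a known metric are studied by Liu et al. (2026). Our guarantee concerns the recommended point, whereas HOO and PCTS also control cumulative regret.

## 4 The Price of an Unknown Partition

The next results apply to all randomized algorithms, even with exact and immediate feedback.

**Theorem 4 (Lower bound).** For every $D\ge2$ and all sufficiently large $H$,
$$\mathsf P_D(H)\ \ge\ c\,\frac{H^{D-1}}{(\log H)^{D}}.$$
In particular, $p_D\ge D-1$.

**Theorem 5 (Optimization implies Kakeya).**

- (a) If $p_D<\infty$, then every sticky Kakeya set in $\mathbb R^D$ has Minkowski dimension $D$.
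- (b) If $p_D/D\to1$ as $D\to\infty$, then every Kakeya set, in every dimension, has full Minkowski dimension.

Both proofs use tubes that overlap heavily on one side of a hyperplane and separate abruptly on the other. The maximizer is hidden in a thin needle at the separated end of one tube. The right partition reaches it while meeting few near-optimal cells. An algorithm without that partition has to search the needles almost one at a time.

**Consequences of Theorems 4 and 5.**

1. *Slanted cuts are harder to compete with.* For $k$-d trees, the power of $H$ in the price does not grow with $D$. For convex cells it must. No algorithm has query complexity $N\cdot\operatorname{poly}(D,H)$ on $\mathcal F(N,H)$.
2. *Two Kakeya statements enclose the problem.* In each dimension,
$$\mathsf K_D(\cdot,\alpha_D)\text{ is polylogarithmic}\ \Longrightarrow\ p_D<\infty\ \Longrightarrow\ \text{sticky Kakeya (Minkowski form)}.$$

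## 5 Discussion and Future Work

The partition can be removed from the input of tree search without changing the error exponent. We proved this for all $k$-d trees, and for all convex partitions in dimensions two and three.

For convex partitions with $D\ge4$, our rate is conditional. The two Kakeya implications are also not an equivalence: we do not know whether the weaker bound $\mathsf P_D(H)=2^{o(H)}$ can be proved without a Kakeya estimate.

Our bounds count oracle cost in fixed dimension and ignore the computation needed to sample from $S_j$. They also assume known bounds on variance and bias. Efficient implementations and the exact value of $p_2$ are natural next questions.

# Appendix

Throughout, $n=D-1$.

## A Proof Details: Upper Bounds

### A.1 Proof of Theorem 2

**Step 1: A Good Event.** Issuing queries takes total time at most $\sum_j\Lambda/(2j^2)<\Lambda$. Hence there are fewer than $\Lambda$ points and fewer than $\Lambda$ phases. Condition on the history before phase $j$. For large $C_0$, each of the following events fails with probability at most $\beta/(3\Lambda)$.

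(a) *At a given point, at least half the replies have delay at most $4\tau$.* Each delay exceeds $4\tau$ with probability at most $1/4$, so Hoeffding's inequality applies.

(b) *At a given point, $|\hat f-f|\le\Delta_j$.* The choice of replies depends only on the delays, so their noises remain independent and centered. Each group contains at least $1+16\sigma^24^j$ replies. By Chebyshev's inequality, its mean is within $\Delta_j/2$ of $f_{z_j}$ with probability at least $3/4$. Hoeffding's inequality controls the median, and the bias is at most $\Delta_j/2$.

(c) *The sample hits every set $Q$ or $Q\setminus\mathcal X_{6\Delta_j}$ of volume at least $\eta_j|S_{j-1}|/2$, where $Q\in\mathcal Q$ and $Q\subseteq S_{j-1}$.* These sets form a class of VC dimension $V=O(D^2)$. The $\varepsilon$-net theorem (Blumer et al., 1989) says that, with probability $1-p$, $M$ independent points hit every member having probability at least $C(V\log(2M)+\log(1/p))/M$.

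All these events hold together with probability at least $1-\beta$. Assume that they do.

**Step 2: Volume of the Near-optimal Set.** Put $g=1+\lceil\log6/\log(1/\rho)\rceil$. We claim that
$$|\mathcal X_{12\Delta_j}|\le2^gN_{h_j}2^{-h_j}. \tag{3}$$
This is trivial if $h_j<g$. Otherwise, minimality of $h_j$ gives $\nu\rho^{h_j-g}>6\Delta_j$. Thus $\mathcal X_{12\Delta_j}$ is covered by $\mathcal N_{h_j-g}$ cells of volume $2^{g-h_j}$.

**Step 3: The Optimal Cell Is Retained.** Write $\mathsf h=\mathsf h(2^{-h_J}/\Lambda)$. We prove by induction on $j\le J$ that
$$\operatorname{int}K_{h_j}\subseteq S_{j-1},\qquad |S_{j-1}|\le\mathsf h\,|\mathcal X_{12\Delta_j}|. \tag{4}$$
Both statements hold for $j=1$, since $\mathcal X_6=\mathcal X$.

Assume (4), and let $Q^*$ be the test shape of $K_{h_j}$ from (1). Condition (2) gives $M_j\ge C_0D^D2^g\ell\,\mathsf hN_{h_j}$. Together with (3) and (4), this yields
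$$\eta_j|S_{j-1}|\le D^{-D}2^{-h_j}\le|Q^*|.$$
Every sampled point of $Q^*$ has estimate at least $f^*-2\Delta_j$, and no estimate in the phase exceeds $f^*+\Delta_j$. So none of these points is rejected, and $Q^*$ survives. Therefore $S_j$ contains $\operatorname{int}K_{h_j}$, and hence $\operatorname{int}K_{h_{j+1}}$.

**Step 4: The Search Region Shrinks.** By (c), some sampled point lies in $Q^*$. The largest estimate is thus at least $f^*-2\Delta_j$. A sampled point outside $\mathcal X_{6\Delta_j}$ has estimate below $f^*-5\Delta_j$ and is rejected. By (c) again, every survivor satisfies
$$|Q\setminus\mathcal X_{6\Delta_j}|<\eta_j|S_{j-1}|/2\le|Q|/2.$$
Every survivor also has volume at least $\eta_j2^{-h_j}\ge2^{-h_J}/\Lambda$. Definition 4 gives $|S_j|\le\mathsf h|\mathcal X_{6\Delta_j}|$, which completes the induction.

By (a), phase $J$ ends by time $\Lambda+4\tau J$. It produces a point with $\hat f-\Delta_J\ge f^*-3\Delta_J$. By (b), every score $\hat f-\Delta_j$ is a lower bound on the value of its point. All later recommendations are therefore $3\Delta_J$-optimal. ∎

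### A.2 Proof of Theorem 3

For boxes, the union in Definition 4 lies in $\{\mathcal M_1\cdots\mathcal M_D\mathbf 1_E\ge1/2\}$, where $\mathcal M_i$ is the uncentered Hardy–Littlewood maximal operator in coordinate $i$. Each $\mathcal M_i$ is bounded on $L^2$, so this set has volume at most $C|E|$.

For ellipsoids, fix $\delta\in(0,1/2]$ and $\alpha\in(0,1)$. Let $s$ and $\xi$ be independent and uniform on $[-1,1]$ and $[-1,1]^D$. Define
$$\mathcal A_u\varphi(x)=\mathbb E\,\varphi(x+su+\delta\xi),\qquad \mathcal H(E)=\Big\{x:\sup_{\|u\|\le D+2}\mathcal A_u\mathbf 1_E(x)>\alpha\Big\}.$$
The set $\mathcal H(E)$ is open. The next lemma adapts the projective argument by which Tao (1999) derives Nikodym estimates from Kakeya estimates.

**Lemma 1.** There are $C,\alpha'>0$, depending only on $D$ and $\alpha$, such that every measurable $E\subseteq\mathbb R^D$ satisfies
$$|\mathcal H(E)|\le C\log(1/\delta)\,\mathsf K_D(\delta/C,\alpha')\,|E|.$$

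*Proof.* Constants here may depend on $\alpha$. If $\|u\|\le\delta$, then $\mathcal A_u\mathbf 1_E(x)$ is at most $2^D$ times the density of $E$ in $x+[-2\delta,2\delta]^D$. By Markov's inequality, these vectors contribute volume at most $C|E|$.

Divide the other vectors into $O(\log(1/\delta))$ groups according to their largest coordinate and their dyadic length. Fix a group and call that coordinate $t$. After rescaling, its vectors have the form $u=u_0(1,y)$ with $1/2<|u_0|\le1$ and $\|y\|\le1$. The parameter $\delta$ becomes some $w\in[\delta/C,1]$.

Suppose that $a\in[0,1]^n$ and that this group places $(0,a)$ in $\mathcal H(E)$. The averaging measure has density at most $(2w)^{-n}$ and is supported on
$$T_a=\{(t,x):|t|\le2,\ \|x-a-ty\|\le2w\}.$$
Thus $|E\cap T_a|>\alpha(2w)^n$. Removing the part with $|t|<t_1=\alpha2^{-n-2}$ loses at most half of this lower bound. Hence $|E'\cap T_a|\ge cw^n$, where
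$$E'=E\cap\{t_1\le|t|\le2,\ \|x\|\le5\}.$$

On this region, $\Phi(t,x)=(1/t,x/t)$ is injective and its Jacobian is bounded above and below. It maps $E'\cap T_a$ into
$$\{(t',x'):|t'|\le1/t_1,\ \|x'-y-t'a\|\le2w/t_1\}.$$
This set is covered by $O(1)$ unit $cw$-tubes of direction $(1,a)$. One of them has at least an $\alpha'$ fraction of its volume in $\Phi(E')$.

For small $c$, a $w$-separated set of points $a$ gives $cw$-separated directions. By Definition 3, such a set has at most $C\mathsf Kw^{-n}|E'|$ elements, where $\mathsf K=\mathsf K_D(\delta/C,\alpha')$. Taking it maximal shows that the admissible points $a$ have $n$-dimensional measure at most $C\mathsf K\,|E\cap[-5,5]^D|$.

Apply this to every translate of $E$ and integrate over the translation. The group contributes volume at most $C\mathsf K|E|$. Summing over the groups proves the lemma. ∎

Now let $Q$ be an ellipsoid as in Definition 4, with principal semiaxis vectors $e_1,\dots,e_D$. Since $Q\subseteq\mathcal X$ and $|Q|\ge v$, we have $cv\le\|e_i\|\le1$. Put $u_i=(D+2)e_i$ and $P=\sum_i[-1,1]u_i$. Then $|P|=C_1|Q|$ for a constant $C_1$.

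Take $\delta=c'v$, with $c'$ so small that a sum of $D$ perturbations $\delta\xi$ is shorter than every $e_i$ in Euclidean norm. For $x\in Q^+$ and $x'\in Q$, the coordinates of $x'-x$ in the basis $(e_i)$ are at most $D+1$ in absolute value. Subtracting the perturbations therefore leaves a point of $P$. It follows that the averaging measure of $\mathcal A_{u_1}\cdots\mathcal A_{u_D}$ at $x$ has density $1/|P|$ throughout $Q$. Thus
$$\mathcal A_{u_1}\cdots\mathcal A_{u_D}\mathbf 1_E(x)\ge\frac1{2C_1}.$$

On the other hand, $\mathcal A_{u_i}\mathbf 1_F\le\alpha+\mathbf 1_{\mathcal H(F)}$ for every $F$. Iterating bounds the left side by $D\alpha+\mathbf 1_{\mathcal H^D(E)}(x)$, where $\mathcal H^D$ is the $D$-fold iterate. With $\alpha=1/(4DC_1)$, we conclude that $Q^+\subseteq\mathcal H^D(E)$. Applying Lemma 1 $D$ times finishes the proof. ∎

### A.3 Proofs of the Corollaries

*Corollary 1.* Here constants may depend on the problem parameters. For $j\le J\le\log_2T$, we have $h_J=O(\log T)$ and $N_{h_j}=O(j2^{dj})$. Condition (2) therefore holds whenever
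$$2^{(d+2+\omega)J}\le\frac{cT}{\mathsf h(T^{-C})\log^5T}.$$
Take the largest such $J\ge1$. Then $\Lambda+4\tau J\le T$, and Theorem 2 gives $\epsilon_T\le3\cdot2^{-J}+1/T$. Hence
$$\epsilon_T=O\Big(\big(\mathsf h(T^{-C})\log^5T\,/\,T\big)^{1/(d+2+\omega)}\Big).$$
This bound is trivial if no such $J$ exists. Theorems 1 and 3 give the three cases. ∎

*Corollary 2.* Take $\sigma=0$, $\lambda=1$, $\beta=1/3$, and $J=2H+2$. Then $3\cdot2^{-J}\le4^{-H}$ and $h_J=H+1$. Also $N_{H+1}\le3N$, because $\mathcal N_{H+1}\le2\mathcal N_H$.

Set $\Lambda=CH^4\mathsf h(4^{-H-1})N$. If $\Lambda\le2^{H+1}$, then (2) holds for large $C$. Otherwise, $2^{H+1}<\Lambda$ uniform queries already hit $K_H$ with probability at least $1-e^{-2}$. In both cases $q(N,H)\le\Lambda$. The bound is nondecreasing in $H$, and Theorems 1 and 3 give the special cases. ∎

## B Proof Details: Lower Bounds

Write points as $(t,x)\in\mathbb R\times\mathbb R^n$, and call $t$ time. In this appendix, a *tube* of width $w$, base $a$, and slope $y$ is
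$$\{(t,x):x-ty\in a+(0,w]^n\}.$$
For a family of $m$ tubes of width $w$, put $\theta=mw^n$. Let $A(t)\le\theta$ be the $n$-dimensional measure of the slice of their union at time $t$.

**Definition 5 (Trap).** Let $L\ge2$ be a power of two. The family is an *$(L,\mu)$-trap* if:

- (T1) all its slices lie in $[0,1]^n$ for $-L\le t\le1$;
- (T2) every point with $0<t\le1$ lies in at most $\mu$ tubes;
- (T3) $\int_{-s}^0A(t)\,dt\le s\theta/L$ for $s=1,2,4,\dots,L$.

Condition (T1) forces all slopes to have norm at most one. Conditions (T2) and (T3) are unchanged by scaling and translating $x$.

### B.1 From Traps to Hard Objectives

Given nonzero linear forms $\phi_1,\dots,\phi_k$, *cyclic bisection* cuts each cell into equal-volume parts $\{\phi_i\le b\}$ and $\{\phi_i>b\}$, cycling through the forms by depth. A hyperplane $\{\phi_i=b\}$ *splits* a cell if the cell meets both of these half-spaces. After a cut parallel to that hyperplane, at most one child is split. So after $h$ levels, the hyperplane splits at most
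$$2^{h-\lfloor h/k\rfloor}\le2\cdot2^{(1-1/k)h} \tag{5}$$
cells.

**Lemma 2.** If an $(L,\mu)$-trap of width $w$ exists, then $\mathsf P_D(H)\ge cL/(\mu\log L)$ for all $H\ge C\log(L/w)$.

*Proof.* Identify $\mathcal X$ affinely with $\Omega=[1-L,1]\times[0,1]^n$, and write $\operatorname{vol}=|\cdot|/L$. We use depths $H_1<H_2<H=H_2+\log_2L$. Since $\mathsf P_D$ is nondecreasing, it suffices to treat one $H=O(\log(L/w))$.

**Step 1: Needles.** For each tube, with slope $y$, bisect $\Omega$ cyclically along the $n$ coordinates of $x-ty$. The part of the tube in $\Omega$ has normalized volume $w^n$. By (5), the cells of depth $H_1$ split by its $2n$ faces have total normalized volume at most $4n2^{-H_1/n}$. Choose $H_1=O(\log(2/w))$ to make this at most $w^n/2$.

The cells of depth $H_1$ contained in the tube then have total normalized volume at least $w^n/2$. Call their descendants at depth $H_2$ *needles*, each labeled by its tube. There are at least $\theta2^{H_2}/2$ needles. Those of one tube are disjoint. By (T1), each needle is a prism spanning the whole time interval.

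**Step 2: One Partition per Needle.** Fix a needle $K_{H_2}$, with ancestors $K_0,\dots,K_{H_2-1}$. Continue the chain by halving in time:
$$K_h=K_{H_2}\cap\{t>1-L2^{H_2-h}\},\qquad H_2<h\le H.$$
Thus $K_H=K_{H_2}\cap\{t>0\}$. Refine $K_H$, and the sibling of each $K_h$, by cyclic bisection along the $D$ coordinate axes. This defines a convex partition. Summing (5) over the siblings shows that any axis-parallel hyperplane splits at most $C2^{(1-1/D)h}$ cells of depth $h\le H$.

**Step 3: The Objectives.** Take the cubes $wk+(0,w]^D$, $k\in\mathbb Z^D$, that meet a tube, and let $U$ be the part of their union in $\Omega$. The slice of $U$ at time $t$ lies within distance $2w$ of the tube slices. Choose a maximal disjoint collection of tube slices. Their sevenfold dilates cover the slice of $U$, so it has measure at most $7^nA(t)$.

Define decreasing sets, independent of the needle, by
$$X_h=\begin{cases}\Omega,&0\le h\le H_1,\\ U,&H_1<h\le H_2,\\ U\cap\{1-L2^{H_2-h}<t\le0\},&H_2<h\le H.\end{cases}$$
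Note that $X_H=\emptyset$. Let $f_0=1-4^{-h}$ on $X_h\setminus X_{h+1}$. For the chosen needle, let $f=1$ on $K_H$ and $f=f_0$ elsewhere. For every $h\le H$,
$$K_h\subseteq X_h\cup K_H=\mathcal X_{4^{-h}}=\mathcal X_{2\cdot4^{-h}}.$$
Since $f=1$ on $K_H$, Assumption 1 holds at all depths with $(\nu,\rho)=(1,1/4)$.

**Step 4: Counting Near-optimal Cells.** Each $X_h$ is determined by at most $CL/w$ axis-parallel hyperplanes. A cell that meets $X_h$ either lies inside it or is split by one of them. Therefore
$$\mathcal N_h\le1+2^h\operatorname{vol}(X_h)+C(L/w)2^{(1-1/D)h}.$$
By (T3) and $A\le\theta$, we have $\operatorname{vol}(U)\le C\theta/L$. For $h>H_2$, condition (T3) with $s=L2^{H_2-h}$ gives $2^h\operatorname{vol}(X_h)\le C\theta2^{H_2}/L$. Summing over $h$,
$$N_H\le2^{H_1+1}+\frac{C\theta2^{H_2}\log L}{L}+\frac{CL^2}{w}2^{(1-1/D)H_2}.$$
Since $\theta\ge w^n$, choosing $H_2=\lceil C_2\log(L/w)\rceil$ with $C_2$ large makes the middle term dominate. All our objectives then belong to $\mathcal F(N,H)$ with $N=C\theta2^{H_2}(\log L)/L$.

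**Step 5: Counting Queries.** Fix the random bits of an algorithm making $q$ queries, and run it on $f_0$. By (T2), its queries and recommendation meet the sets $K_H$ of at most $(q+1)\mu$ needles. For any other needle, the run on $f$ is identical and its recommendation is not $4^{-H}$-optimal.

Averaging over needles and random bits, success probability $2/3$ requires $q+1\ge\theta2^{H_2}/(3\mu)$. We may assume $\mu\le m$, so the right side is at least $w^n2^{H_2}/3\ge2$. Hence $q\ge\theta2^{H_2}/(6\mu)$. Dividing by $N$ proves the lemma. ∎

### B.2 Proof of Theorem 4

We modify the binary-digit construction of Besicovitch sets in Keich (1999), spacing the times of overlap geometrically. Given a power of two $L$, set
$$R=3(2L)^{1/n},\qquad k=\lceil2R\log(2L)\rceil+1+\lceil\log_2R\rceil,\qquad b_i=2Le^{-(i-1)/R}.$$
In the plane, consider the $2^k$ tubes of width $2^{-k}$ along the lines
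$$\psi_\varepsilon(t)=\sum_{i=1}^k\varepsilon_i2^{-i}(1+b_it),\qquad\varepsilon\in\{0,1\}^k.$$

*Separation.* Let $t\ge0$, and suppose two strings first differ at index $j$. Since $b_i$ decreases, their lines differ by at least
$$(1+b_jt)\Big(2^{-j}-\sum_{j<i\le k}2^{-i}\Big)\ge2^{-k}.$$
The tubes are therefore disjoint for $t\ge0$.

*Overlap.* Let $-2L\le t\le-1/(2L)$, and let $j$ be the first index with $b_j|t|\le1$. Then $j\le k-\log_2R$ and $b_j|t|\ge e^{-1/R}$. Consequently $0\le1+b_it\le(i-j+1)/R$ for $i\ge j$.

Once the first $j-1$ digits are fixed, the slices at time $t$ lie in an interval of length at most
$$\sum_{i\ge j}2^{-i}\,\frac{i-j+1}R+2^{-k}\le\frac{5\cdot2^{-j}}R.$$
There are $2^{j-1}$ such intervals, so the union has length at most $3/R$.

Now take all $n$-fold products of these slices. The resulting tubes in $\mathbb R^D$ have $\theta=1$ and are disjoint for $t\ge0$. They satisfy $A(t)\le(3/R)^n=1/(2L)$ on $[-2L,-1/(2L)]$. Since $A\le1$ everywhere, (T3) follows. Shrinking $x$ by a factor $O(L^2)$ and translating gives (T1).

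We obtain an $(L,1)$-trap with $\log(L/w)=O(L^{1/n}\log L)$. Given large $H$, let $L$ be the largest power of two below $(cH/\log H)^n$. For small $c$, Lemma 2 applies and gives $\mathsf P_D(H)\ge c'H^n/(\log H)^{n+1}$. ∎

### B.3 From Brief Overlap to a Trap

A small Kakeya set yields tubes that overlap only on a short set of times. A trap needs overlap on almost all of $[-L,0]$. The next lemma bridges this gap by placing random copies of a family inside one another.

**Definition 6 (Seed).** A *$(B,R)$-seed* is a family of tubes of width $\delta\le1/2$, with bases and slopes of norm at most one, such that:

- the tubes are disjoint for $t\ge0$;
- $A(t)\le\theta/B$ on a measurable set $G\subseteq[-2,-1]$ with $|G|\ge1/R$.

**Lemma 3.** If a $(B,R)$-seed of width $\delta$ exists and $B\ge C$, then
$$\mathsf P_D(H)\ge cB/H^3\qquad\text{for }H=\lceil CR\log^3(R/\delta)\rceil.$$

*Proof.* Let the seed have $m$ tubes, with bases $a_i$ and slopes $y_i$. Since $A\ge\delta^n$ and the tubes are disjoint at time zero, $B\le m\le(3/\delta)^n$. Put $k=\lceil4R\log^2(2B)\rceil$, and let $q$ be the least multiple of $m$ exceeding $12nkB^2/\delta$.

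**Step 1: Random Substitution.** Draw independent $b_1,\dots,b_k$, with $\log b_j$ uniform on $[-\log(2B),\log(2B)]$. Generation zero is the single tube $\mathbb R\times(0,1]^n$.

To form generation $j$, replace each tube of generation $j-1$ by $q^n/m$ independent copies of the seed. Suppose the parent has base $a$, slope $y$, and width $w'$. Each copy draws its own $\xi$ uniformly from $[\frac1{4nk},1-\frac1{4nk}]^n$. Its $m$ tubes have width $w'/q$, and
$$\text{bases }\ a+w'\xi+\frac{w'a_i}{q\delta},\qquad\text{slopes }\ y+\frac{w'b_jy_i}{q\delta}.$$
The slice of a copy at time $t$ is a scaled translate of the seed's slice at time $b_jt$.

For $|t|\le B$, we have $\|a_i+tb_jy_i\|+\delta\le3B^2$. By the choice of $q$, children stay inside their parent at these times. Generation $j$ has $q^{nj}$ tubes of width $q^{-j}$, so their slice measures sum to one. The final width $w=q^{-k}$ satisfies $\log(1/w)\le CR\log^3(R/\delta)$.

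**Step 2: Overlap at Negative Times.** From now on, $A$ refers to generation $k$. Fix $t\in[-B,-1/B]$. For each $j$,
$$\mathbb P(b_jt\in G)=\frac1{2\log(2B)}\int_G\frac{du}{|u|}\ge\frac1{4R\log(2B)}.$$
With probability at least $1-1/B$, this event occurs for some $j$. The slice of generation $j$ then has measure at most $1/B$, and it contains the slices of all later generations. Hence $\mathbb EA(t)\le2/B$.

It follows that $\mathbb E\int_{-s}^0A\le3s/B$ for $1\le s\le B$. By Markov's inequality and a union bound, with probability at least $2/3$,
$$\int_{-s}^0A(t)\,dt\le\frac{Cs\log B}B\qquad\text{for all powers of two }s\in[1,B]. \tag{6}$$

**Step 3: Multiplicity at Positive Times.** Fix a point of $[0,1]^D$, and let $Z_j$ count the tubes of generation $j$ containing it. Condition on generation $j-1$ and on $b_j$. Only copies inside the $Z_{j-1}$ parents containing the point can contribute.

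Each copy contributes zero or one, since its tubes are disjoint at nonnegative times. Its translation $\xi$ is uniform on a set of volume at least $1-1/(2k)$. So it contributes one with probability at most $(1+1/k)m/q^n$. Independence gives, for $0\le u\le1/k$,
$$\mathbb Ee^{uZ_j}\le\mathbb E\exp\big((1+1/k)(e^u-1)Z_{j-1}\big)\le\mathbb E\exp\big(e^{2/k}uZ_{j-1}\big).$$
Iterating from $u=e^{-2}/k$ yields $\mathbb E\exp(e^{-2}Z_k/k)\le e$.

Take a grid in $[0,1]^D$ with $O(w^{-D})$ points and spacing at most $w/16$. By a union bound, with probability at least $2/3$, every grid point has multiplicity at most $\mu=Ck\log(1/w)$.

**Step 4: The Trap.** Fix an outcome satisfying both events. Shrink every final tube to half its width about its central line. If a point with $0<t\le1$ lies in a shrunken tube, its nearest grid point lies in the original tube, because slopes have norm at most one. Thus (T2) holds.

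The shrunken family has $\theta=2^{-n}$. By (6), it is an $(L,\mu)$-trap for a power of two $L\le B$ of order $B/\log B$. Lemma 2 gives $\mathsf P_D(H)\ge cB/(\mu\log^2B)$. Each of $k$, $\log(1/w)$, and $\log^2B$ is at most $H$, which proves the claim. ∎

### B.4 Proof of Theorem 5

Suppose a Kakeya set $E\subseteq\mathbb R^{1+n}$ has lower Minkowski dimension less than $1+n-\gamma$, where $\gamma>0$. Fix an integer $r\ge1$. Constants may now depend on $E$ and $r$.

The $\delta$-neighborhood of $E$ satisfies $|E_\delta|\le C\delta^\gamma$ for arbitrarily small $\delta$. At the cost of a constant, we may take these $\delta$ to be powers of $2^{-r}$.

**Step 1: A Common Time Interval.** For each $y\in[0,1)^n$, choose a line $x=a_y+ty$ carrying a unit segment of $E$. The bases $a_y$ are bounded. The time range of each segment contains an interval with rational endpoints. By countable subadditivity, one such interval $I$ works for a set $Y$ of slopes of positive outer measure. After translating time, $I=[-c,0]$.

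If $E$ is sticky, choose the lines from a family of packing dimension $n$, and put $\eta=2^{-r}/r$. This family is a countable union of sets of upper box dimension less than $n+\eta$. We may therefore also require that $\{(a_y,y):y\in Y\}$ meets at most $C\varepsilon^{-n-\eta}$ dyadic cubes of each side $\varepsilon\le1$.

**Step 2: Lipschitz Subfamilies Give Seeds.** Suppose $Y'\subseteq Y$ is $\delta$-separated, has $p\delta^{-n}$ elements, and satisfies
$$\|a_y-a_{y'}\|\le R\|y-y'\|\quad\text{for }y,y'\in Y',\qquad\text{where }1\le R\le C/\delta. \tag{7}$$
Take the tubes of width $\delta$ with bases $a_y$ and slopes $y+z$, where $y\in Y'$ and $z\in(\delta/R)\mathbb Z^n\cap[0,\delta/4]^n$. They have $\theta\ge p(R/4)^n$.

These tubes are disjoint for $t\ge4R$. Two lines with the same $y$ are at least $t\delta/R\ge\delta$ apart. Two lines with $y\ne y'$ are at least $(3t/4-R)\|y-y'\|\ge\delta$ apart.

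Over $I$, the tubes lie in $E_{C\delta}$, which has volume at most $C\delta^\gamma$. So $A(t)\le C\delta^\gamma$ on at least half of $I$. Substitute $t=4R(1+t')$ and shrink $x$ by a factor $CR$. The result is a $(B,CR)$-seed, of width comparable to $\delta/R$, with
$$B\ge c\,p\,R^n\delta^{-\gamma}. \tag{8}$$

**Step 3: General Kakeya Sets.** A maximal $\delta$-separated subset of $Y$ has $p\ge c$ and satisfies (7) with $R=C/\delta$. Thus $B\ge c\delta^{-n-\gamma}$.

Taking $r$-fold products of slices gives a $(B^r,C/\delta)$-seed in dimension $rn+1$. Lemma 3 applies with $H=\delta^{-1-o(1)}$. Letting $\delta\to0$ gives
$$p_{rn+1}\ge r(n+\gamma)-3.$$
Since $r$ is arbitrary, $\limsup_{D\to\infty}p_D/D\ge1+\gamma/n>1$. This proves (b).

**Step 4: Sticky Kakeya Sets.** We use pigeonholing at $r$ scales to obtain a much smaller $R$. Start with one slope from each dyadic $\delta$-cube meeting $Y$. This gives $p\delta^{-n}$ slopes with $p\ge c$. Prune them at the scales $\delta_i=\delta^{i/r}$, for $i=1,\dots,r$, as follows.

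For a dyadic $\delta_i$-cube $S$ of slopes, let $k_S$ count the dyadic $\delta_i$-cubes occupied by the corresponding bases. Step 1 gives $\sum_Sk_S\le C_3\delta_i^{-n}\delta^{-\eta}$. If $p\delta^{-n}$ slopes currently remain, discard every $S$ with $k_S>2C_3\delta^{-\eta}/p$. There are at most $p\delta_i^{-n}/2$ such cubes, and each holds at most $(\delta_i/\delta)^n$ slopes. At least half the slopes remain.

In each remaining $S$, keep only the slopes whose bases lie in its most popular base cube. Then keep the most popular of the $2^n$ parity classes of the cubes $S$, so that distinct retained cubes are at distance at least $\delta_i$. One round replaces $p$ by at least $cp^2\delta^\eta$. After $r$ rounds,
$$p\ge c\,\delta^{2^r\eta}=c\,\delta^{1/r}.$$

Consider two retained slopes that first lie in different cubes at scale $\delta_i$. Then $\|y-y'\|\ge\delta_i$ and $\|a_y-a_{y'}\|\le C\delta_{i-1}$, where $\delta_0=1$. So the retained set is $\delta$-separated and satisfies (7) with $R=C\delta^{-1/r}$.

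By (8), $B\ge c\delta^{1/r-\gamma}$. For $r>1/\gamma$ and small $\delta$, Lemma 3 applies in dimension $D=n+1$ with $H=\delta^{-1/r-o(1)}$. It gives $p_D\ge\gamma r-4$. Since $r$ is arbitrary, $p_D=\infty$. This proves (a). ∎
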